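# A Reflection Proof of Fisher Consistency for the Angle-based Multicategory Distance-weighted SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher consistency guarantees that a surrogate loss targets the Bayes rule. Sun, Craig and Zhang (2017) state this property as the main theorem on their multicategory distance-weighted support vector machine (MDWSVM). We prove it from one identity, which compares the risk of a vector with the risk of its mirror image. The proof needs no case analysis, perturbation lemma, Lagrange multiplier or convexity. We also shorten the proof of their intercept bound for imbalanced data, and give examples that mark the scope of both results.

**Keywords:** Angle-based classification, Fisher consistency, Imbalanced data, Support vector machine, Distance-weighted discrimination

## 1. Introduction

Most classifiers are trained with a surrogate for the misclassification loss. Two well-known examples are the support vector machine (SVM) and distance-weighted discrimination (DWD; Marron et al., 2007). The first is prone to data piling in high dimension, and the second reacts strongly to unequal class sizes. Qiao and Zhang (2015) combined them into a binary classifier with one direction and two intercepts.

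With more than two classes, the labels can be coded by the vertices of a regular simplex (Lange and Wu, 2008). Zhang and Liu (2014) built the angle-based framework on this coding, and proved Fisher consistency for a single loss with negative derivative. Sun et al. (2017) brought the SVM and DWD hybrid into that framework. Their Theorem 1 says that the resulting MDWSVM is Fisher consistent once the hinge loss is replaced by a smooth, strictly decreasing approximation.

Their proof borrows a perturbation lemma from Zhang and Liu (2014) and expands the risk in three cases. One case is a tie between two margins. In the other two, the margins are in the wrong order and a directional derivative is positive or negative. The remaining case, a wrong order with zero derivative, is not treated.

For convex losses, shorter arguments are known, and they would settle that case. Zou et al. (2008, proof of Theorem 2) derive the stationarity equations, find the sign of the multiplier, and use the monotonicity of the derivative. Yang et al. (2020, Theorem 1), for a related angle-based loss, combine the perturbation lemma with one expansion and a convexity inequality. Without convexity, the standard route has two cases: an exchange of two scores excludes a wrong order, and a first-order calculation excludes a tie. See Zhang (2004) for this technique, and Tewari and Bartlett (2007) for the geometric principle that symmetry and smoothness together lead to correct predictions.

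In this paper, we keep the exchange idea and differentiate the exchange identity itself. Ties and wrong orders are then excluded in the same step, and the gradient of the full risk is never computed. The theorem and the use of symmetry belong to the authors above. Our contribution is this shorter argument, which relies on none of their results.

Section 2 sets up the model, and Section 3 states the theorems. Section 4 gives three examples, and Section 5 compares the proof with earlier ones. Appendix A contains the proofs.

## 2. Methodology

This section fixes the losses, the label coding and the classifier.

### 2.1 Classification and Loss Function

The data are pairs $(x_i,y_i)\in\mathbb R^d\times\{1,\dots,K\}$, $i=1,\dots,n$, with $K\ge2$. The DWD loss is $\ell_D(u)=2-u$ for $u\le1$ and $\ell_D(u)=1/u$ for $u>1$.

For training, the SVM loss is the hinge $\ell_S(u)=(1-u)_+$. For Fisher consistency, Sun et al. (2017) replace it by an approximation, of which their proof uses only the following property:

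$$
\ell_S \text{ is differentiable, and } \ell_S'(u)<0 \text{ for all } u\in\mathbb R. \tag{A}
$$

We allow every loss that satisfies (A). The standard approximation of this kind is the loss of Liu et al. (2011),

$$
\ell_S(u)=\begin{cases}1-u, & u\le c/(1+c),\\[4pt] \dfrac1{1+c}\left(\dfrac{a}{(1+c)u-c+a}\right)^{a}, & u>c/(1+c),\end{cases} \tag{1}
$$

with $a>0$ and $c\ge0$. It tends to the hinge as $c\to\infty$.

### 2.2 Angle-based Classification Framework

Class $k$ is coded by a vertex $W_k\in\mathbb R^{K-1}$ of a regular simplex. Thus $W_1,\dots,W_K$ are distinct unit vectors, at equal distances from one another, with sum zero. A vector $f\in\mathbb R^{K-1}$ has margins $\langle f,W_k\rangle$, and it predicts a class with the largest margin.

### 2.3 The MDWSVM

Let $f(x)=B^Tx+\beta_0$ and $f_0(x)=B^Tx+\beta_0^d$, where $B\in\mathbb R^{d\times(K-1)}$. For $0<\alpha<1$ and $C>0$, the MDWSVM solves

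$$
\min_{\|B\|_F^2\le C,\ \beta_0,\ \beta_0^d}\ \sum_{i=1}^n\Big[(1-\alpha)\,\ell_S(\langle f(x_i),W_{y_i}\rangle)+\alpha\,\ell_D(\langle f_0(x_i),W_{y_i}\rangle)\Big]. \tag{2}
$$

Only $f$ is used for prediction. Setting $\alpha=0$ gives the angle-based SVM.

## 3. Theoretical Properties

We use the definition of Fisher consistency in Sun et al. (2017, Section 3 and Appendix A). Fix $x$, write $P_k=\Pr(Y=k\mid X=x)$, and let $(f^*,f_0^*)$ minimize the conditional risk

$$
\sum_{k=1}^K P_k\Big[(1-\alpha)\,\ell_S(\langle f,W_k\rangle)+\alpha\,\ell_D(\langle f_0,W_k\rangle)\Big]. \tag{3}
$$

Here $f,f_0\in\mathbb R^{K-1}$ are the values of the two functions at $x$. They vary independently, because each function has its own intercept. The method is Fisher consistent if every class predicted by any such $f^*$ maximizes $P_k$.

**Theorem 1** *Assume (A) and $0<\alpha<1$. At every minimizer of (3), $P_i>P_j$ implies $\langle f^*,W_i\rangle>\langle f^*,W_j\rangle$. In particular, the MDWSVM is Fisher consistent.*

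This is Theorem 1 of Sun et al. (2017), including the strict ordering that their proof sets out to show. Like theirs, the statement concerns minimizers whenever they exist. For the loss (1) they do exist if all $P_k>0$, since (3) is then continuous and coercive.

The second result concerns the intercept under imbalance. Put $\rho=\max_i\|x_i\|_2$.

**Theorem 2** *Let $\ell_S$ be the hinge loss and $0\le\alpha<1$, and suppose that every class is observed. Whatever the class sizes, every solution of (2) satisfies $\langle\beta_0,W_K\rangle\le1+(K-1)\sqrt C\rho$.*

Proposition 2 and Theorem 3 of Sun et al. (2017) give the bound $1+\sqrt{2C}K\max|x_{ij}|$. Theorem 2 improves it if $\max|x_{ij}|$ is read as $\rho$. If that symbol means the largest absolute entry of the data matrix, their bound can fail, as Example 3 shows.

## 4. Examples

All three examples have $K=2$, $W_1=1$, $W_2=-1$ and any $0<\alpha<1$. The first shows that local optimality alone cannot give Theorem 1 under (A).

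**Example 1** *Let $\ell_S(u)=\pi/2-\arctan(u-1)$ and $(P_1,P_2)=(5/6,1/6)$.*

Condition (A) holds, and the derivative of (3) in $f$ has the sign of $-(f+1)(f+2)$. Hence $f=-2$ is a strict local minimizer in $f$ that predicts the wrong class.

The second example explains why the definition in Section 3 is pointwise. One might instead minimize the unconditional risk, with a single difference $\Delta=f_0-f$ shared by all $x$. That version of the theorem is false.

**Example 2** *Take the loss (1) with $c\ge15$, and set $s=-\ell_S'(5/2)$ and $m=1/25-s$. Let the law of $(X,Y)$ be proportional to these weights:*

| | $Y=1$ | $Y=2$ |
|---|---|---|
| $X=0$ | $m$ | $m(1-3\alpha/4)$ |
| $X=1$ | $3/4$ | $\frac34\{(1-\alpha)s+\alpha/25\}$ |

With $z=(5+3c)/2\ge25$, Bernoulli's inequality gives $s=(1+z/a)^{-a-1}<1/26$, so the weights are positive. The unconditional risk is convex in $(f(0),f(1),\Delta)$. At $(-1/2,\,5/2,\,5/2)$, its first two partial derivatives vanish by the choice of the second column. The third is proportional to

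$$
-\frac m4+m\Big(1-\frac{3\alpha}4\Big)-\frac3{100}+\frac34\Big\{(1-\alpha)s+\frac\alpha{25}\Big\}=\frac34(1-\alpha)\Big(m+s-\frac1{25}\Big)=0 .
$$

This point is therefore a global minimizer. It predicts class 2 at $X=0$, where class 1 is more probable.

The last example shows that the intercept bound needs the Euclidean norm.

**Example 3** *Let $C=1$, $d=36$ and $e=(1,\dots,1)^T$. Place one observation of class 1 at $2e$ and $n-1\ge2$ observations of class 2 at $e$, and use the hinge loss.*

Problem (2) has a solution, since $B$ ranges over a compact set and the objective is coercive in the intercepts. For any solution, put $t=e^TB\le6$. If $t<6$, raise $t$ slightly and lower both intercepts by the same amount. This fixes the margins of class 2 and raises those of class 1, so the objective strictly decreases. Hence $t=6$.

If the hinge margin $-6-\beta_0$ of class 2 were below 1, lowering $\beta_0$ by a small $\epsilon$ would save $(n-1)\epsilon$ in hinge loss and cost at most $\epsilon$. Thus $\langle\beta_0,W_2\rangle\ge7$ for every $n\ge3$, whereas the entrywise bound is $1+4\sqrt2<7$.

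## 5. Discussion

We have derived the Fisher consistency of the MDWSVM from one reflection identity. Table 1 lists what each argument uses to order two margins. It leaves out any work that the cited papers spend on existence or uniqueness.

| Argument | Convexity | Cases | Ingredients |
|---|---|---|---|
| Sun et al. (2017) | not invoked | 3, with a fourth omitted | perturbation lemma, three expansions |
| Exchange technique (Zhang, 2004) | no | 2 | exchange, separate first-order calculation |
| Zou et al. (2008) | yes | 1 | stationarity system, sign of the multiplier |
| Yang et al. (2020) | yes | 1 | perturbation lemma, one expansion |
| This paper | no | 1 | identity (4) and its gradient |

*Table 1: Arguments showing that a minimizer orders the classes correctly.*

The two convex arguments are already short. Relative to them, the gain lies in dropping a hypothesis and an auxiliary step, more than in length. By Example 1, neither extends to all losses satisfying (A).

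Example 2 leaves a question for future work: for which distributions does the hybrid remain consistent when one intercept difference is shared by all $x$?

## Appendix A.

We restate and prove the two theorems of Section 3.

**Theorem 1.** *Assume (A) and $0<\alpha<1$. At every minimizer of (3), $P_i>P_j$ implies $\langle f^*,W_i\rangle>\langle f^*,W_j\rangle$. In particular, the MDWSVM is Fisher consistent.*

**Proof.** The DWD term in (3) does not involve $f$, so $f^*$ minimizes $R(f)=\sum_kP_k\,\ell_S(\langle f,W_k\rangle)$. Let $\sigma$ be the reflection that exchanges $W_i$ and $W_j$. It fixes the origin and the other vertices, as these are equidistant from $W_i$ and $W_j$. Hence $\langle\sigma f,W_k\rangle=\langle f,\sigma W_k\rangle$, and for all $f$,

$$
R(f)-R(\sigma f)=(P_i-P_j)\big[\ell_S(\langle f,W_i\rangle)-\ell_S(\langle f,W_j\rangle)\big]. \tag{4}
$$

Suppose that $P_i>P_j$ but $\langle f^*,W_i\rangle\le\langle f^*,W_j\rangle$. Since $\ell_S$ decreases, (4) gives $R(\sigma f^*)\le R(f^*)=\min R$. So $f^*$ minimizes both $R$ and $R\circ\sigma$, and the gradient of their difference (4) vanishes there:

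$$
\ell_S'(\langle f^*,W_i\rangle)\,W_i=\ell_S'(\langle f^*,W_j\rangle)\,W_j .
$$

Both coefficients are negative, so the distinct unit vectors $W_i$ and $W_j$ point in the same direction, a contradiction. This proves the ordering, and so a class with the largest margin has the largest probability. ■

**Theorem 2.** *Let $\ell_S$ be the hinge loss and $0\le\alpha<1$, and suppose that every class is observed. Whatever the class sizes, every solution of (2) satisfies $\langle\beta_0,W_K\rangle\le1+(K-1)\sqrt C\rho$.*

**Proof.** We follow the outline of Sun et al. (2017), replacing their sorting and gradient calculation by one explicit move.

Put $M=\sqrt C\rho$ and $b_k=\langle\beta_0,W_k\rangle$. By the Cauchy–Schwarz inequality, the margin $\langle f(x_i),W_{y_i}\rangle$ is within $M$ of $b_{y_i}$. Suppose that $b_K>1+(K-1)M$. Then all margins in class $K$ exceed 1. Since $\sum_kb_k=0$, some $j<K$ has $b_j<-M$, and all margins in that class are negative.

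Replace $\beta_0$ by $\beta_0-\epsilon W_K$ for a small $\epsilon>0$. The DWD term is unchanged, and class $K$ still has zero hinge loss. Every other margin rises, because $\langle W_K,W_k\rangle=-1/(K-1)$ for $k\ne K$. Thus no loss increases and the hinge loss of class $j$ strictly decreases, contradicting optimality. ■

## References

Kenneth Lange and Tong Tong Wu. An MM algorithm for multicategory vertex discriminant analysis. *Journal of Computational and Graphical Statistics*, 17(3):527–544, 2008.

Yufeng Liu, Hao Helen Zhang, and Yichao Wu. Hard or soft classification? Large-margin unified machines. *Journal of the American Statistical Association*, 106(493):166–177, 2011.

J. S. Marron, Michael J. Todd, and Jeongyoun Ahn. Distance-weighted discrimination. *Journal of the American Statistical Association*, 102(480):1267–1271, 2007.

Xingye Qiao and Lingsong Zhang. Distance-weighted support vector machine. *Statistics and Its Interface*, 8(3):331–345, 2015.

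Hui Sun, Bruce A. Craig, and Lingsong Zhang. Angle-based multicategory distance-weighted SVM. *Journal of Machine Learning Research*, 18:1–21, 2017.

Ambuj Tewari and Peter L. Bartlett. On the consistency of multiclass classification methods. *Journal of Machine Learning Research*, 8:1007–1025, 2007.

Yi Yang, Yuxuan Guo, and Xiangyu Chang. Angle-based cost-sensitive multicategory classification. *arXiv preprint arXiv:2003.03691*, 2020.

Chong Zhang and Yufeng Liu. Multicategory angle-based large-margin classification. *Biometrika*, 101(3):625–640, 2014.

Tong Zhang. Statistical analysis of some multi-category large margin classification methods. *Journal of Machine Learning Research*, 5:1225–1251, 2004.

Hui Zou, Ji Zhu, and Trevor Hastie. New multicategory boosting algorithms based on multicategory Fisher-consistent losses. *The Annals of Applied Statistics*, 2(4):1290–1306, 2008.
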